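# Active Learning of Arbitrary Nonsingular Gaussian Mixtures in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A *mixture of Gaussians* is a Bayesian network with one hidden discrete node and linear Gaussian observed nodes. Estimating its density from random samples is believed to be intractable when there are many components. We consider the *selective queries* of Tong and Koller, in which the learner fixes some variables and receives a random instance conditioned on those values. We assume that any prefix of the variables can be fixed to any values. Our algorithm learns every mixture of $k$ Gaussians in $\mathbb R^n$ with nonsingular covariances, to total variation distance $\varepsilon$, using $\exp(\mathrm{polylog}(nk/\varepsilon))$ queries and operations on real numbers. The components need not be separated, and the bound does not depend on their weights, means or condition numbers. The output can be sampled without further queries, but is not itself a Gaussian mixture.

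## 1 Introduction

A learner that wants to estimate a distribution is usually given random samples from it. Tong and Koller [21] asked whether it can do better by requesting instances in which chosen variables take chosen values. For fully observed discrete Bayesian networks of known structure, they gave a consistent querying rule and found experimentally that it saves data. Estimation in that setting is computationally easy even without queries. This paper asks what the same queries can do for a network with a hidden variable, where the obstacle is computation.

The standard example is a mixture of $k$ Gaussians in $\mathbb R^n$. About $kn^2/\varepsilon^2$ random samples determine its density to accuracy $\varepsilon$ [2], but the algorithms for general mixtures take time at least exponential in $k$ [3]. Statistical query lower bounds [10] and reductions from lattice problems [5, 16] indicate that the problem is hard. Faster algorithms restrict the mixture, for example to identity covariances [8, 11, 12] or to well-conditioned ones [7, 22].

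We show that with selective queries, every mixture with nonsingular covariances can be learned in quasi-polynomial time. The estimate is improper, and time is counted in operations on real numbers. To our knowledge, this is the first such bound for conditional sampling. The closest results are those of Kakade et al. [17] and Liu and Moitra [20], who use conditional samples to learn hidden Markov models. Their methods need the conditional distributions of the future given the past to span a space of low dimension. For even one correlated Gaussian, that space has infinite dimension.

Our algorithm has two phases. The first finds a list of Gaussians, called *windows*, such that the mixture is close to a combination of windows multiplied by plane waves. The difficulty is that the components may overlap and may have arbitrarily different shapes. The second phase searches for the frequencies of the waves and fits the density.

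Several tools come from earlier work. Evaluating a density through conditional samples is used in [20]. We analyze a Markov chain on a mixture through its components, as in [13, 19], and refine a covariance one scale at a time, as in [18]. The frequency search plays the role of the Goldreich–Levin algorithm [14]. It uses Gaussian reweighting [4] and a fidelity-doubling argument like that of [6]; see [9] for earlier query algorithms in Gaussian space. Using such a search to minimize an $L^1$ loss follows [15].

## 2 Learning Gaussian Mixtures

The unknown density on $\mathbb R^n$ is
$$P=\sum_{j=1}^k w_jN_j,\qquad N_j=\mathcal N(\mu_j,\Sigma_j),\qquad \Sigma_j\succ0 .$$
This includes the observed marginal of any conditional linear Gaussian network with positive noise variances whose discrete nodes are hidden and have at most $k$ joint values. The graph need not be known.

We identify distributions with their densities and write $\gamma$ for the standard Gaussian. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Fix $\varepsilon\le1/10$ and put
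$$L=\ln(nk/\varepsilon),\qquad \alpha=\varepsilon/k .$$
A component is *heavy* if $w_j\ge\alpha$. The other components have total weight at most $\varepsilon$. A quantity is *polynomial* if it is $e^{O(L)}$, and *quasi-polynomial* if it is $\exp(L^{O(1)})$. All implied constants are absolute, and $c_0$ denotes a sufficiently large absolute constant.

We work in a real-number model. Arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers have unit cost. A symmetric matrix can be diagonalized at a cost polynomial in its size.

## 3 Active Learning

We need only one kind of selective query. A *prefix query* names an index $0\le i<n$ and real values $x_1,\dots,x_i$. It returns a fresh sample from $P$ conditioned on $X_1=x_1,\dots,X_i=x_i$. The order of the variables is fixed and arbitrary, and $i=0$ gives an ordinary sample.

**Theorem 3.1** *There is an algorithm with the following property. Given $n$, $k$, $\varepsilon\le 1/10$ and prefix queries to any mixture $P$ of $k$ Gaussians in $\mathbb R^n$ with nonsingular covariances, it uses $\exp((\ln(nk/\varepsilon))^{O(1)})$ queries and real-number operations. With probability at least $1-\varepsilon$, it outputs a formula for a nonnegative function $H^+$ with $\|H^+-P\|_1\le\varepsilon$. The density $H^+/\int H^+$ is then within total variation distance $\varepsilon$ of $P$. It can be sampled without queries, in expected time of the same form.*

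Apart from ordinary samples, the algorithm uses its queries only to estimate values of $P$.

**Lemma 3.2** *For every $\eta\in(0,1)$, a procedure using $(nk/\eta)^{O(1)}$ queries and operations returns, on input $x$, a random number $\hat p(x)\ge0$ such that*
$$\int \mathbb E\,\hat p(x)\,dx=1,\qquad \int\mathbb E\,|\hat p(x)-P(x)|\,dx\le\eta. \tag{1}$$

*Proof.* First let $p$ be a univariate mixture of $k$ Gaussians. Draw $b^5$ samples and cut the line into $b+2$ intervals at equally spaced empirical quantiles. Spread mass $1/b$ uniformly over each of the $b$ bounded intervals.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-2b}$ every interval has true mass $1/b+O(b^{-2})$. The estimate is then within $O(1/b)$ in $L^1$ of the *flattening* of $p$, which averages $p$ on each bounded interval and is zero elsewhere.

Flattening is linear, so we treat each component separately. Components of weight below $b^{-1/2}$ contribute error at most $2kb^{-1/2}$. Any other component gives every interval mass at most $\rho=O(b^{-1/2})$. Rescale this component to be $\gamma$. Intervals that meet $\{\gamma\ge\sqrt\rho\}$ have length $O(\sqrt\rho)$, so they contribute error $O(\sqrt\rho)$ because $\gamma$ has bounded variation. The remaining intervals have total mass $O(\sqrt\rho)$. The expected $L^1$ error is therefore $O(kb^{-1/4})$, which we make at most $\eta/n$.

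Each conditional density $P(x_i\mid x_{<i})$ is such a mixture, and a prefix query samples it. Let $\hat p(x)$ be the product of independent estimates $\hat p_i(x_i\mid x_{<i})$. Each $\mathbb E\hat p_i$ is a conditional density, which gives the first claim. For the second, replace the factors one at a time and integrate out the later coordinates. The error is at most
$$\sum_i\mathbb E_{x_{<i}\sim P}\,\mathbb E\,\|\hat p_i(\cdot\mid x_{<i})-P(\cdot\mid x_{<i})\|_1\le\eta.\qquad\square$$

Different calls use independent randomness. Property (1) is preserved by an affine change of coordinates, with $\hat p$ rescaled as a density, so we change coordinates freely.

## 4 Active Learning Algorithm

In Sections 4.1–4.4 we fix a heavy component $N=N_j=\mathcal N(\mu,\Sigma)$ for the analysis. The algorithm does not know which samples come from $N$. It relies on repetition, since each does so with probability at least $\alpha$.

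### 4.1 Finding a rough scale

We first approximate $\Sigma$ to within a polynomial factor. A short step from one sample of $N$ toward another keeps the density high. A step toward a very distant point rarely does, because otherwise $P$ would have mass greater than one.

Put $m=\lceil c_0n/\alpha\rceil$, $r^2=100n(m+1)$ and $\bar s=1/(4r^2)$. Draw $x_0,\dots,x_m$ from $P$. For each $i\ge1$, draw $s_i$ uniformly from $[0,\bar s]$ and set $z_i=(1-s_i)x_0+s_ix_i$. Keep $i$ if $\hat p(z_i)\ge(\alpha/400)\,\hat p(x_0)$, using one evaluation at $x_0$ throughout. Return
$$S_0=\sum_{i\text{ kept}}(x_i-x_0)(x_i-x_0)^\top .$$

**Lemma 4.1** *There are polynomial values of $\kappa$ and $1/\eta$ for which the following holds. Given that $x_0$ comes from $N$, with probability at least $1/2$ we have $\Sigma\preceq S_0\preceq\kappa\Sigma$.*

*Proof.* The procedure commutes with affine maps, so assume $N=\gamma$. Since $P\ge\alpha\gamma$, Eq. (1) and Markov's inequality give, for $x\sim\gamma$,
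$$\Pr[\hat p(x)<\alpha\gamma(x)/2]\le2\eta/\alpha,\qquad \Pr[\hat p(x)>100\gamma(x)]\le0.01 .$$
If $x_i$ comes from $N$, then $z_i$ has density at most $(1-\bar s)^{-n}\gamma\le2\gamma$. For small enough $\eta$, the following therefore hold together with probability at least $0.9$:

- $|x_0|\le r$ and $\alpha\gamma(x_0)/2\le\hat p(x_0)\le100\gamma(x_0)$.
- Every $x_i$ from $N$ with $i\ge1$ has $|x_i|\le r$ and $\hat p(z_i)\ge\alpha\gamma(z_i)/2$.
- There are at least $c_0n/2$ such points, and their scatter matrix about their mean is $\succeq I$.

For these points $|z_i|^2-|x_0|^2\le4r^2\bar s=1$, so $\gamma(z_i)\ge\gamma(x_0)/2$ and they are all kept. Scatter about $x_0$ dominates scatter about the mean, so $S_0\succeq I$.

Now condition on a value of $x_i$ with $|x_i|>R$. By Markov's inequality, the probability that the first item holds and $i$ is kept is at most
$$\frac{800}{\alpha^2}\,\mathbb E_s\int_{|x|\le r}\mathbb E\hat p\big((1-s)x+sx_i\big)\,dx
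\le\frac{1600}{\alpha^2}\int\mathbb E\hat p(z)\,\Pr_s\big[|z-sx_i|\le r\big]\,dz
\le\frac{3200\,r}{\alpha^2R\bar s}.$$
A polynomial $R$ makes this at most $1/(10m)$. If every kept point has norm at most $R$, then $S_0\preceq m(R+r)^2I$. $\square$

We now use coordinates in which $S_0=I$. When this step succeeds,
$$\kappa^{-1}I\preceq\Sigma\preceq I. \tag{2}$$

### 4.2 Removing thin components

Other components may still be arbitrarily thin, and a random walk could become trapped in them. We suppress them by comparing two slightly shifted copies of $P$. Let $\delta^2=1/(100n\kappa)$, draw $v\sim\mathcal N(0,\delta^2I)$, and define
$$F(x)=\sqrt{P(x+v)P(x-v)},\qquad G_a(x)=\sqrt{w_lw_{l'}N_l(x+v)N_{l'}(x-v)}\quad\text{for }a=(l,l').$$
With $G=\sum_aG_a$, we have $G/k\le F\le G$ and $\int F\le1$. Each $G_a$ is a multiple, of mass at most one, of a Gaussian with precision matrix $(\Sigma_l^{-1}+\Sigma_{l'}^{-1})/2$.

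Given $\zeta\in(0,1)$, put $\theta=\delta\,(\zeta/(100k^2))^2$. Call $a$ *thin* if $\Sigma_l$ or $\Sigma_{l'}$ has an eigenvalue below $\theta^2$. Otherwise the covariance of $G_a$ is $\succeq\theta^2I$.

**Lemma 4.2** *If (2) holds, then with probability at least $0.98$ over $v$,*
$$F\ge\frac\alpha2N\qquad\text{and}\qquad\sum_{a\text{ thin}}\int G_a\le\zeta. \tag{3}$$

*Proof.* We have $F\ge G_{(j,j)}=w_je^{-v^\top\Sigma^{-1}v/2}N$, and $\mathbb E\,v^\top\Sigma^{-1}v\le0.01$.

Suppose $N_l$ has standard deviation $\sigma_1<\theta$ in some direction; the case of $l'$ is symmetric. By Jensen's inequality,
$$\mathbb E_v\int G_a\le\int\sqrt{N_l\cdot\mathcal N(\mu_{l'},\Sigma_{l'}+4\delta^2I)} .$$
By Cauchy–Schwarz, the integral can only increase when both densities are replaced by their marginals in that direction. The second marginal has standard deviation $\sigma_2\ge2\delta$. The integral is thus at most $\sqrt{2\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)}\le\sqrt{\theta/\delta}$. Markov's inequality now gives both claims. $\square$

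We estimate $F$ by $\hat F(x)=\sqrt{\hat p(x+v)\hat p(x-v)}$. Eq. (1), Cauchy–Schwarz and $(\sqrt s-\sqrt{s'})^2\le|s-s'|$ give
$$\int\mathbb E|\hat F-F|\le2\sqrt\eta. \tag{4}$$

### 4.3 Probing a component

To improve the scale, we add noise to a sample and explore the resulting posterior. The exploration may leave $N$. The next lemma will show that any component it is likely to reach has nearly the same posterior mean and covariance as $N$.

**Lemma 4.3** *Let $p=\mathcal N(\mu,U)$ and $q=\mathcal N(\mu',V)$ with $U,V\succeq I$. Put*
$$d(y)=U^{-1}(y-\mu)-V^{-1}(y-\mu'),\qquad Z(y)=\|U^{-1}-V^{-1}\|_F^2+|d(y)|^2 .$$
*Then $\int\sqrt{pq}\;e^{Z/64}\le1$.*

*Proof.* Let $\Omega=(U^{-1}+V^{-1})/2\preceq I$ and write $U^{-1}-V^{-1}=2\Omega^{1/2}T\Omega^{1/2}$, so that $-I\prec T\prec I$. Completing the square shows that $\sqrt{pq}$ is $e^{-\Delta}$ times a Gaussian density with covariance $\Omega^{-1}$, where
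$$4\Delta=-\ln\det(I-T^2)+(\mu-\mu')^\top(U+V)^{-1}(\mu-\mu').$$
Hence $\|T\|_F^2\le4\Delta$ and $\|U^{-1}-V^{-1}\|_F^2\le16\Delta$.

Under this Gaussian, $d$ has mean $\bar d=2(U+V)^{-1}(\mu'-\mu)$, and $|\bar d|^2\le8\Delta$. Its covariance $D=4\Omega^{1/2}T^2\Omega^{1/2}$ satisfies $D\preceq4I$ and $\operatorname{tr}D\le16\Delta$. Therefore
$$\mathbb E\,e^{|d|^2/64}=\det(I-D/32)^{-1/2}\,e^{\bar d^\top(I-D/32)^{-1}\bar d/64}\le e^{(2\operatorname{tr}D+2|\bar d|^2)/64}\le e^{48\Delta/64}.$$
Multiplying by $e^{16\Delta/64}e^{-\Delta}$ finishes the proof. $\square$

A *probe* takes a matrix $S$ with $(2\kappa)^{-1}I\preceq S\preceq2\kappa I$ and works in the coordinates $S^{-1/2}x$. All quantities in the rest of this subsection, including $\mu$ and $\Sigma$, are expressed in those coordinates. Let $\Lambda=1+2\kappa/\theta^2$.

1. Draw $x_0\sim P$ and $y\sim\mathcal N(x_0,I)$.
2. Starting at $x_0$, run $t$ steps of the Metropolis chain for $x\mapsto F(x)\gamma(y-x)$. The chain holds with probability $1/2$, and otherwise proposes an increment from $\mathcal N(0,I/(2\Lambda n))$. Each acceptance ratio uses two fresh values of $\hat F$, and a zero denominator means acceptance.
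3. Perform step 2 independently $m'$ times. Return $y$, and the empirical mean $\hat b$ and covariance $\hat C$ of $y-x_t$.

Given $y$, and given that $x_0$ comes from $N$, the noise $y-x_0$ has mean and covariance
$$b(y)=(I+\Sigma)^{-1}(y-\mu),\qquad C=I-(I+\Sigma)^{-1}.$$

We use the following case of [1, Theorem 1]. For a Gaussian target with precision between $I$ and $\Lambda I$, the Metropolis chain with the above proposal has spectral gap at least an absolute constant times $1/(\Lambda n)$.

**Lemma 4.4** *There are polynomial values of $1/\zeta$, $t$, $m'$ and $1/\eta$ for which the following holds. If (3) holds and $x_0$ comes from $N$, then with probability at least $1-\varepsilon/10$,*
$$|\hat b-b(y)|=O(\sqrt L),\qquad\|\hat C-C\|_F=O(L).$$

*Proof.* We choose the four parameters in the order listed. Until the last step, assume that $F$ is evaluated exactly. Define
$$\pi(x,y)=F(x)\gamma(y-x),\qquad \pi_a=\pi\,G_a/G .$$
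Inner products and norms refer to $\pi$, which has mass at most one. Let $K$ be the kernel of the chain, which leaves $y$ fixed. It is self-adjoint with spectrum in $[0,1]$. By (3), the density of $(x_0,y)$ is at most $B\pi$, where $B=2/\alpha$. Since $\pi$ is invariant, this bound persists at every step.

*Step 1: the chain nearly mixes within each component.* Let $J$ be the kernel that picks $a$ with probability $\pi_a/\pi$ and then redraws $x$ from $\pi_a(\cdot\mid y)$. Write $\mathbb E_a$ for expectation under that conditional law, and $q$ for the proposal density. For $h\in L^4(\pi)$,
$$\langle h,(I-J)h\rangle=\sum_a\int\pi_a\,(h-\mathbb E_ah)^2,$$
$$\langle h,(I-K)h\rangle=\frac14\int q(x-x')\min\{\pi(x,y),\pi(x',y)\}\,\big(h(x,y)-h(x',y)\big)^2 .$$

Since $F\ge G/k$, the minimum is at least $1/k$ times the sum over $a$ of the corresponding minima for $G_a(x)\gamma(y-x)$. If $a$ is not thin, this function of $x$ is a multiple of a Gaussian with precision between $I$ and $\Lambda I$, and it dominates $\pi_a$. Apply the spectral gap bound to these terms, and Cauchy–Schwarz to the thin terms. This gives
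$$\langle h,(I-J)h\rangle\le O(k\Lambda n)\,\langle h,(I-K)h\rangle+\sqrt\zeta\,\|h\|_4^2. \tag{5}$$

Let $f$ be an entry of $z$ or $zz^\top$, where $z=y-x$. Under $\pi$ normalized to mass one, $z$ is standard Gaussian, so $\|f\|_4=O(1)$. Take $h=K^{2t}(I-J)f$. Then $\|h\|_4=O(1)$, and the spectral theorem gives $\langle h,(I-K)h\rangle=O(1/t)$. Cauchy–Schwarz for the form $I-J$, followed by (5), yields
$$\|K^tf-K^tJf\|_2^2=\langle h,(I-J)f\rangle=O\big((k\Lambda n/t+\sqrt\zeta)^{1/2}\big).$$
By choosing $\zeta$ and then $t$, we make this smaller than any prescribed inverse polynomial.

Now $K^tJf(x_0,y)=\sum_a\omega_a\mathbb E_af$, where the numbers $\omega_a=K^t(\pi_a/\pi)(x_0,y)$ form a probability vector. Also $\mathbb E|y-x_t|^4=O(Bn^2)$. For a polynomial $m'$, Markov's and Chebyshev's inequalities therefore give the following with probability at least $1-\varepsilon/30$: $\hat b$ and $\hat C$ are within $1$, in Euclidean and Frobenius norm, of the mean and covariance of $z$ under $\sum_a\omega_a\pi_a(\cdot\mid y)$.

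*Step 2: the components reached resemble $N$.* Draw $a$ from $\omega$. The joint density of $(y,a)$ is at most the marginal density $p=\mathcal N(\mu,I+\Sigma)$ of $y$. It is also at most $B\int\pi_a\,dx\le Bq_a$, where $q_a$ is the convolution of $\gamma$ with the normalized $G_a$. Hence it is at most $\sqrt{Bpq_a}$.

Let $b_a(y)$ and $C_a\preceq I$ be the mean and covariance of $z$ under the Gaussian proportional to $G_a(x)\gamma(y-x)$. For $p$ and $q_a$, the function in Lemma 4.3 is exactly
$$Z_a=\|C_a-C\|_F^2+|b_a(y)-b(y)|^2 .$$
It follows that $\mathbb E\sum_a\omega_ae^{Z_a/64}\le k^2\sqrt B$. By Markov's and Jensen's inequalities, $\sum_a\omega_aZ_a=O(L)$ with probability at least $1-\varepsilon/30$.

Under $\pi_a(\cdot\mid y)$, the density of $z$ is at most $k\,\mathcal N(b_a,C_a)$. Thus $\mathbb E_aY\le\ln k+\ln\mathbb E_{\mathcal N(b_a,C_a)}e^Y$ for any function $Y$ of $z$. Apply this to
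$$Y=\sqrt L\;u^\top(z-b_a)\qquad\text{and}\qquad Y=\tfrac14\operatorname{tr}\big(E\,[(z-b_a)(z-b_a)^\top-C_a]\big),$$
where $|u|=1$ and $E$ is symmetric with $\|E\|_F=1$. The two logarithmic moments are at most $L/2$ and $O(1)$. Therefore
$$|\mathbb E_az-b_a|=O(\sqrt L),\qquad\|\mathbb E_a(z-b_a)(z-b_a)^\top-C_a\|_F=O(L).$$
Recentering at $b=b(y)$ gives
$$|\mathbb E_az-b|^2+\|\mathbb E_a(z-b)(z-b)^\top-C\|_F=O(L+Z_a).$$
Averaging over $\omega$ proves the required bounds for the exact chain.

*Step 3: noisy evaluations.* Couple the exact and implemented chains until they first disagree. Let $\pi,\pi'$ be the target values at the current and proposed points, and let $\hat\pi,\hat\pi'$ be their estimates. The difference of the acceptance probabilities, multiplied by $\pi$, is at most
$$|\min(\pi,\pi')-\min(\hat\pi,\hat\pi')|+|\pi-\hat\pi|\le2|\pi-\hat\pi|+|\pi'-\hat\pi'| .$$
By (4), the probability of any disagreement is at most $6Bm't\sqrt\eta$. We choose $\eta$ to make this at most $\varepsilon/30$. $\square$

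### 4.4 Building the windows

Let $\psi(s)=s'/(1-s')$, where $s'$ is $s$ clipped to $[1/3,2/3]$. This function is $9$-Lipschitz with values in $[1/2,2]$. We apply it to symmetric matrices through their eigenvalues. A *trial* has three steps.

1. Compute $S_0$, and abandon the trial if it is singular. Change coordinates so that $S_0=I$, and draw $v$.
2. Set $S=I$. Repeat $\lceil\log_2\kappa\rceil$ times: run a probe with $S$, then replace $S$ by $S^{1/2}\psi(\hat C)S^{1/2}$.
3. Run $m''=\lceil e^{c_0L^4}\rceil$ further probes with the final $S$. For each, output the window that equals $\mathcal N(y-2\hat b,I)$ in the coordinates of the probe.

The matrix $S$ always stays in the range allowed for a probe. Let $\ell(S)$ be the sorted vector of logarithms of the eigenvalues of $S^{-1}\Sigma$.

**Lemma 4.5** *With probability at least $e^{-O(L^2)}$, a trial satisfies (2) and (3), and its final $S$ has $|\ell(S)|=O(L^2)$.*

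*Proof.* With probability at least $(\alpha/2)^{O(L)}$, step 1 succeeds, and every probe in step 2 starts from $N$ and meets the bounds of Lemma 4.4. Assume this, and consider one round in the coordinates of its probe.

The matrix $\psi(C)$ is $\Sigma$ with its eigenvalues clipped to $[1/2,2]$. An update by $\psi(C)$ would thus move every entry of $\ell$ toward zero by $\ln2$, stopping at zero. This map on $\ell$ is nonexpansive. By (2), $\lceil\log_2\kappa\rceil$ applications send the initial vector to zero. It therefore suffices to show that using $\hat C$ changes the result of one round by $O(L)$.

Put $E_0=\psi(C)$ and $E_1=\psi(\hat C)$. Expanding in the two eigenbases gives $\|E_1-E_0\|_F\le9\|\hat C-C\|_F=O(L)$. Along the segment $E_s\succeq I/2$ between them, Rellich's theorem provides analytic solutions of $\Sigma u_i=\lambda_iE_su_i$ with the $u_i$ orthonormal for $E_s$. Differentiation gives $(\ln\lambda_i)'=-u_i^\top(E_1-E_0)u_i$. The vector of these derivatives has norm at most
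$$\|E_s^{-1/2}(E_1-E_0)E_s^{-1/2}\|_F\le2\|E_1-E_0\|_F .$$
Integrate over $s$, and note that sorting does not increase distances. $\square$

A window may still be much too wide or too narrow in a few directions. Plane waves correct the first defect, and the many centers in step 3 correct the second.

**Lemma 4.6** *Suppose that $|a|=O(L^2)$, and that the eigenvalues of $D\succ0$ satisfy $D_i\le3/2$ and $\sum_i\ln^2D_i=O(L^4)$. There is a complex measure $\nu$, with quasi-polynomial total variation and support radius, such that*
$$\Big\|\mathcal N(a,D)-\gamma(x)\int e^{\mathrm i\xi\cdot x}\,d\nu(\xi)\Big\|_1\le\varepsilon .$$

*Proof.* Rotate so that $D$ is diagonal. Factor $\mathcal N(a,D)/\gamma=R_1R_2$, where $R_1$ contains the coordinates with $D_i<1/2$. The factors depend on disjoint coordinates and have norm one in $L^1(\gamma)$. It suffices to approximate each within $\varepsilon/3$ in that norm.

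For some center $x^*$,
$$R_1(x)=A_1\prod_{D_i<1/2}e^{-(1/D_i-1)(x_i-x^*_i)^2/2},\qquad A_1=\prod_{D_i<1/2}D_i^{-1/2}e^{a_i^2/(2-2D_i)}=e^{O(L^4)} .$$
Thus $R_1(x)=A_1\mathbb E\,e^{\mathrm i\xi\cdot(x-x^*)}$ for a Gaussian $\xi$ with $\mathbb E|\xi|^2\le ne^{O(L^2)}$. Restricting $\xi$ to a ball of quasi-polynomial radius changes this by at most $\varepsilon/3$ everywhere.

For the remaining coordinates, put $\rho^2=2/3$ and $e_i=(D_i-1)/\rho^2\in[-3/4,3/4]$. Let $R_2'$ be the density of $\prod_i\mathcal N(a_i/\rho,1+e_i)$ relative to $\gamma$. A Gaussian integral gives
$$\|R_2'\|^2_{L^2(\gamma)}=\prod_i(1-e_i^2)^{-1/2}\,e^{a_i^2/(\rho^2(1-e_i))}=e^{O(L^4)} .$$
The Ornstein–Uhlenbeck operator with correlation $\rho$ maps $R_2'$ to $R_2$, and multiplies Hermite coefficients of degree $d$ by $\rho^d$. So truncating $R_2$ at some degree $d=O(L^4)$ leaves error at most $\varepsilon/6$.

The monomial coefficients of the truncation have absolute sum at most $e^{O(L^4)}(nd)^{O(d)}$. Replace each $x_i$ by $\sin(sx_i)/s$. Since $|\sin(sx)/s|\le|x|$ and $|x-\sin(sx)/s|\le s^2|x|^3$, each monomial changes by at most $s^2d^{O(d)}$ in $L^1(\gamma)$. An inverse quasi-polynomial $s$ makes the total change at most $\varepsilon/6$. The result is a sum of plane waves with frequencies of norm at most $d$. Its coefficient sum is larger by a factor of at most $s^{-d}$, which is quasi-polynomial. $\square$

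For each window $W$, fix an affine map $\phi_W$ that sends $\gamma$ to $W$. We can now state what the first phase achieves.

**Theorem 4.7** *Let $\mathcal W$ be the list of windows from $\lceil e^{c_0L^2}\rceil$ independent trials. There is a quasi-polynomial $A$ such that, with probability at least $1-\varepsilon/2$, every measurable $f:\mathbb R^n\to[-1,1]$ satisfies*
$$\Big|\int fP\Big|\le4\varepsilon+A\max_{W\in\mathcal W}\ \sup_{|\xi|\le A}\Big|\mathbb E_{x\sim\gamma}\,f(\phi_W(x))\,e^{-\mathrm i\xi\cdot x}\Big|. \tag{6}$$

*Proof.* Condition on the event of Lemma 4.5 for one trial. Use the final probe coordinates, rotated so that $\Sigma=\operatorname{diag}(\lambda_i)$. Call $i$ *wide* if $\lambda_i>3/2$. There are $O(L^4)$ wide coordinates.

Let $N^y$ be the conditional law of $x_0\sim N$ given the wide coordinates of $y$. It is a product of univariate Gaussians:
$$\mathcal N\big(y_i-b_i(y),\ \lambda_i/(1+\lambda_i)\big)\ \text{ for wide }i,\qquad \mathcal N(\mu_i,\lambda_i)\ \text{ otherwise.}$$
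Its variances satisfy the hypothesis of Lemma 4.6.

Consider the difference between $y-2b(y)$ and the mean of $N^y$. Its coordinates are independent centered Gaussians. Their variances are $1/(1+\lambda_i)$ for wide $i$, and $(\lambda_i-1)^2/(1+\lambda_i)$ otherwise. These variances are at most one and sum to $O(L^4)$. By Gaussian concentration and Lemma 4.4, a probe started from $N$ has, with probability at least $1-\varepsilon/5$, a window centered within $O(L^2)$ of the mean of $N^y$. Call such a probe *good*. Lemma 4.6 applies to its $N^y$, relative to its window.

We have $\mathbb E_yN^y=N$, and a Gaussian integral gives
$$\mathbb E_y\int\frac{(N^y)^2}N=\prod_{i\text{ wide}}(1+\lambda_i)=e^{O(L^4)} .$$
Sum $N^y$ over the probes of step 3 that start from $N$, and divide by $m''w_j$. This is an unbiased estimate of $N$. By Cauchy–Schwarz, its expected $L^1$ error is at most $(e^{O(L^4)}/(m''\alpha))^{1/2}\le\varepsilon/4$. Dropping the probes that are not good adds at most $\varepsilon/5$ in expectation.

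With probability at least $1/2$, then, $N$ is within $\varepsilon$ in $L^1$ of a nonnegative combination of good $N^y$. That combination has total weight at most $2$. Over all the trials, this happens for every heavy component with probability at least $1-\varepsilon/2$.

Now apply Lemma 4.6 to each $N^y$ and integrate against $f$. The light components contribute error $\varepsilon$, the combinations contribute $\varepsilon$, and the plane-wave approximations contribute $2\varepsilon$. $\square$

### 4.5 Finding a frequency

There are too many frequencies in (6) to try them all. We approach a useful one in a sequence of steps, using the next lemma to choose each direction. For a nonzero positive semidefinite matrix $\Gamma$ on $(\mathbb R^n)^{\otimes t}$ and a unit vector $u$, define the *fidelity* to be $\langle u^{\otimes t},\Gamma u^{\otimes t}\rangle/\operatorname{tr}\Gamma$. It is at most one.

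**Lemma 4.8** *Suppose that $t\ge1$ and that $\Gamma$ has fidelity greater than $2^{-t}$ with an unknown unit vector $u$. In time $(2n)^{O(t)}$ one can draw a unit vector $v$ such that $u\cdot v\ge1/8$ with probability at least $e^{-O(t)}$.*

*Proof.* To *contract* $\Gamma$, draw $g\sim\gamma$ and replace $\Gamma$ by $(g^\top\otimes I)\Gamma(g\otimes I)$. This removes one tensor factor. Let $Q$ be the partial trace of the current matrix onto its first factor, normalized to trace one.

The procedure makes a uniformly random number of contractions between $0$ and $t-1$. It then picks an eigenvector of $Q$ with probability equal to its eigenvalue, and gives it a random sign. If $u^\top Qu>1/32$ at that point, then $\mathbb E(u\cdot v)^2>1/32$, and $u\cdot v\ge1/8$ with probability at least $1/128$.

Suppose instead that $u^\top Qu\le1/32$ before a contraction. Write $g=g_1u+g_\perp$, and condition on $g_1$ with $16\le g_1^2\le32$. This event has constant probability. The new numerator of the fidelity is a positive semidefinite quadratic form in $g$. By the symmetry $g_\perp\mapsto-g_\perp$, it is at least $16$ times the old numerator with probability at least $1/2$.

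The trace is multiplied by $g^\top Qg$, whose conditional mean is at most $2$. This factor is at most $8$ with probability at least $3/4$. So the fidelity at least doubles, with probability at least an absolute constant $p_0>0$.

The fidelity cannot double $t$ times. Hence, with probability at least $p_0^t$, we have $u^\top Qu>1/32$ after some number of contractions less than $t$. We choose that number with probability $1/t$. $\square$

**Lemma 4.9** *Let $A\ge2$ and $1/\tau\ge2$ be quasi-polynomial. Suppose we can obtain independent unbiased estimates, with values in $[-1,1]$, of a function $f$ at any point. Suppose also that $|\mathbb E_\gamma f(x)e^{-\mathrm i\xi^*\cdot x}|\ge\tau$ for some $|\xi^*|\le A$. In quasi-polynomial time one can draw an explicit function $\chi:\mathbb R^n\to[-1,1]$ such that, with inverse quasi-polynomial probability, $\mathbb E_\gamma f\chi\ge\tau'$. Here $\tau'$ is a known inverse quasi-polynomial number.*

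*Proof.* Let $h_\beta$ be the orthonormal Hermite polynomials. Let $\mathbf h_t(y)$ be the tensor of order $t$ whose entry at an index sequence with multiplicities $\beta$ is $\sqrt{\beta!/t!}\,h_\beta(y)$. For a unit vector $u$ and a real number $r$,
$$\langle u^{\otimes t},\mathbf h_t(y)\rangle=h_t(u\cdot y),\qquad e^{-\mathrm ir\,u\cdot y}=\sum_te^{-r^2/2}\frac{(-\mathrm ir)^t}{\sqrt{t!}}\,h_t(u\cdot y). \tag{7}$$
The squared moduli of the coefficients are the Poisson probabilities with mean $r^2$.

Put $\lambda=\lceil c_0\ln(1/\tau)\rceil$. We maintain a guess $\xi$, initially zero. Write $\xi^*-\xi=\rho u$ with $|u|=1$ and $\rho\ge0$, and let $g(x)=f(x)e^{-\mathrm i\xi\cdot x}$.

*One round.* Suppose $\sqrt\lambda\le\rho\le A$. Among the $O(\ln A)$ numbers of the form $2^i\sqrt\lambda$ in this range, guess the $R$ with $R\le\rho<2R$. Put $s=\sqrt\lambda/R\le1$, and define
$$\Psi_t(z)=\mathbb E_{y\sim\gamma}\big[g(sy+\sqrt{1-s^2}\,z)\,\mathbf h_t(y)\big],\qquad\Gamma_t=\operatorname{Re}\,\mathbb E_{z\sim\gamma}\Psi_t(z)\Psi_t(z)^* .$$
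Each $\Gamma_t$ is positive semidefinite, and $\sum_t\operatorname{tr}\Gamma_t\le1$ by Parseval's identity. Let $a_t=\langle u^{\otimes t},\Gamma_tu^{\otimes t}\rangle^{1/2}$.

The point $sy+\sqrt{1-s^2}\,z$ is standard Gaussian. Take absolute values inside the expectation over $z$, and apply (7) with $r=s\rho$. This gives
$$\tau\le\sum_t\Pr[\mathrm{Poisson}(s^2\rho^2)=t]^{1/2}\,a_t. \tag{8}$$
Since $\lambda\le s^2\rho^2<4\lambda$, the Poisson mass outside $[\lambda/2,8\lambda]$ is at most $2e^{-\lambda/8}\le\tau^2/4$. By Cauchy–Schwarz, the $a_t^2$ inside this range sum to at least $\tau^2/4$. Some $t$ in the range therefore has $a_t^2\ge\tau^2/(32\lambda)\ge8\cdot2^{-t}$. Guess this $t$.

Each entry of $\Gamma_t$ has an unbiased estimate of variance at most one, obtained from one $z$ and two independent values of $y$. Average $(2n)^{O(t)}$ such estimates and project onto the positive semidefinite cone. With probability at least $1/2$, the error in trace norm is at most $2^{-t}$. The fidelity then exceeds $2^{-t}$.

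Draw $v$ by Lemma 4.8 and replace $\xi$ by $\xi+Rv/8$. If $u\cdot v\ge1/8$, the new squared distance to $\xi^*$ is at most
$$\rho^2-R\rho/32+R^2/64\le(1-1/128)\rho^2 .$$

*Finishing.* After $O(\ln A)$ successful rounds, $\rho<\sqrt\lambda$. Guess the number of rounds needed. All guesses are uniform, so they are all correct and all rounds succeed with inverse quasi-polynomial probability.

Eq. (8) with $s=1$ now gives $\sum_{|\beta|\le8\lambda}|\mathbb E_\gamma gh_\beta|^2\ge\tau^2/4$. There are at most $(n+1)^{8\lambda}$ terms. So one of the functions $\chi_0=\pm h_\beta\cos(\xi\cdot x)$ or $\chi_0=\pm h_\beta\sin(\xi\cdot x)$ has
$$\mathbb E_\gamma f\chi_0\ge\sigma:=(\tau/4)(n+1)^{-4\lambda}.$$
Guess this function, and let $\chi$ be $\sigma\chi_0/2$ clipped to $[-1,1]$. Clipping changes a number by at most its square, and $\mathbb E_\gamma\chi_0^2\le1$. Hence $\mathbb E_\gamma f\chi\ge\sigma^2/4=:\tau'$. $\square$

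### 4.6 Fitting the density

It remains to combine the two phases. We minimize a smoothed $L^1$ loss, whose gradient is a bounded function that Lemma 4.9 can examine.

*Proof of Theorem 3.1.* Build $\mathcal W$ and assume that (6) holds. From now on, use $\hat p$ with $\eta=\varepsilon$. Let $M$ be the average of the windows. Define
$$\Phi(H)=\int\mathbb E\sqrt{(\hat p-H)^2+(\varepsilon M)^2},\qquad f_H=\mathbb E\,\frac{\hat p-H}{\sqrt{(\hat p-H)^2+(\varepsilon M)^2}} .$$
One call to $\hat p$ gives an unbiased estimate of $f_H(x)$ with values in $[-1,1]$. We have $\Phi\ge0$ and $\Phi(0)\le2$. Taylor's theorem gives
$$\Phi(H+V)\le\Phi(H)-\int f_HV+\int\frac{V^2}{2\varepsilon M}. \tag{9}$$

An *atom* is a function $V=W\cdot(\chi\circ\phi_W^{-1})$ with $W\in\mathcal W$ and $|\chi|\le1$. Every atom satisfies $\int V^2/(\varepsilon M)\le D:=|\mathcal W|/\varepsilon$. We can estimate $\int f_HV$ by sampling from $W$.

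Put $\tau=\varepsilon/A$, let $\tau'$ be as in Lemma 4.9, and put $E=8/\tau'$. Starting from $H=0$, repeat the following round.

1. Estimate $\int f_HH$ within $\varepsilon$. If the estimate is at most $-2\varepsilon$, multiply $H$ by $1-\varepsilon/(E^2D)$ and end the round.
2. Otherwise, run Lemma 4.9 repeatedly on $f_H\circ\phi_W$ for each $W\in\mathcal W$. For each resulting atom $V$, estimate $\int f_HV$ within $\tau'/4$. If some estimate is at least $3\tau'/4$, add $\tau'V/(2D)$ to $H$ for one such atom and end the round.
3. If neither update was made, stop.

Assume for now that all estimates are accurate. Assume also that step 2 produces an atom with $\int f_HV\ge\tau'$ whenever the hypothesis of Lemma 4.9 holds for some window.

We show by induction that every update decreases $\Phi$. By (9), an update in step 2 decreases it by at least $\tau'^2/(8D)$. There are thus at most $16D/\tau'^2$ such updates. So $H$ is always a nonnegative combination of atoms with coefficient sum at most $E$, and $\int H^2/(\varepsilon M)\le E^2D$. By (9) again, an update in step 1 decreases $\Phi$ by at least $\varepsilon^2/(2E^2D)$.

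The number of rounds is therefore quasi-polynomial, and we impose this bound on the algorithm. With quasi-polynomially many samples and repetitions, both assumptions hold in all rounds with probability at least $1-\varepsilon/2$.

When the algorithm stops, $\int f_HH\ge-3\varepsilon$. No window has a frequency of norm at most $A$ with correlation $\tau$ or more, so (6) gives $\int f_HP\le5\varepsilon$. Since $s^2/\sqrt{s^2+b^2}\ge|s|-b$ for $b>0$, we have pointwise
$$f_H\,(P-H)\ge|P-H|-\varepsilon M-2\,\mathbb E|\hat p-P| .$$
Integration gives $\|P-H\|_1\le8\varepsilon+\varepsilon+2\varepsilon=11\varepsilon$. The same bound holds for $H^+=\max(H,0)$. Running the algorithm with $\varepsilon/11$ gives the stated accuracy. Normalizing $H^+$ at most doubles its $L^1$ error, which gives the total variation bound.

Finally, write $H=\sum_ic_iV_i$, where $V_i$ uses the window $W_i$. Then $H^+\le\sum_ic_iW_i$. Rejection sampling from this Gaussian mixture produces an exact sample from $H^+/\int H^+$ in at most $2E$ expected attempts. $\square$

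## 5 Comparison with Random Sampling

There is strong evidence that random samples alone do not permit the running time of Theorem 3.1. When $n$ is at least a suitable polynomial in $k$, a statistical query algorithm that learns these mixtures to constant accuracy needs either $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(k)}$ [10]. Density estimation with polynomially many components is also at least as hard as certain worst-case lattice problems, under quantum reductions [5], and as learning with errors [16]. No quasi-polynomial algorithm is known for those problems.

The hard instances show where queries help. They are Gaussian in all but one hidden direction, along which they consist of thin peaks. In the lattice-based instances the peaks are evenly spaced, so the density has a large Fourier coefficient at a hidden frequency. Random samples can confirm a proposed frequency, but they give no known efficient way to find it. Queries let us evaluate the density at pairs of nearby points. Lemma 4.9 uses such pairs to turn the search for a high frequency into a short sequence of searches for low ones.

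## 6 Discussion and Conclusions

Tong and Koller found that selective queries can reduce the amount of data needed for density estimation. We have shown that they also give a quasi-polynomial algorithm for a density estimation problem that is believed to be much harder from random samples. The result covers every mixture with nonsingular covariances. The proof uses only ordinary samples and density estimates satisfying (1) with inverse polynomial $\eta$, so it applies to any other source of such estimates.

The result has limitations. The exponent of the logarithm is large, and we do not propose the algorithm for practical use. The output has quasi-polynomial size and does not identify the parameters of the mixture. The independence from condition numbers is a statement about the real-number model, and we have not analyzed bit complexity. The learner must also be able to choose exact values for a prefix, which a fixed pool of instances does not allow.

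Two questions remain: whether polynomial time is possible for arbitrary covariances, and whether the output can be made a mixture of $k$ Gaussians.
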